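# Distance to the optimal labeling under the stop condition for the relaxed Potts problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stop condition of Schlesinger, Vodolazskiy and Lopatka for subgradient descent is designed to give a relaxed labeling of nearly optimal quality. We ask whether the labeling itself is near the optimal one when the tolerances per pixel are fixed and the image grows. We consider the Potts model on a cubic grid of dimension $d\ge2$, with independent Gaussian vertex qualities of fixed variance and arbitrary bounded means. With three or more labels the answer is positive for every coupling and every positive noise level. A loss of quality $\eta$ per pixel moves the relaxed labeling by at most $A\exp(-c(\ln 1/\eta)^{1/(d+1)})$ per pixel in expectation, with constants independent of the grid size. With two labels, $d\ge3$, zero means and weak noise, the answer is negative. The positive result relies on rare patterns of noise, and its constants are not of practical size.

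**Key words:** labeling problem, relaxation, stop condition, Potts model, random field, essential uniqueness

## 1 Introduction: main concepts and the question

Let $T=\{1,\dots,n\}^d$, $d\ge2$, be the set of pixels and $K=\{1,\dots,|K|\}$ the set of labels. Pixels at distance 1 are neighbours. We write $\mathcal T$ for the set of unordered neighbouring pairs and $N(t)$ for the neighbours of $t$. A vertex $(t,k)$ has a quality $q(t,k)$. An edge $((t,k),(t',k'))$, $tt'\in\mathcal T$, has the quality $g(k,k')$, equal to $C>0$ if $k=k'$ and to 0 otherwise. This is the Potts model, used for segmentation in [13].

Let $\Lambda$ be the simplex of probability vectors on $K$ and $e_k$ its corners. A relaxed labeling consists of vertex weights $\alpha_t\in\Lambda$ and non-negative matrices $\beta_{tt'}$ of edge weights with row sums $\alpha_t$ and column sums $\alpha_{t'}$. Its quality is the weighted sum of all vertex and edge qualities. With the best $\beta$ for a given $\alpha$, the quality is the concave function

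$$G(\alpha)=\sum_{t\in T}q_t\cdot\alpha_t+C\sum_{tt'\in\mathcal T}\mu(\alpha_t,\alpha_{t'}),\qquad \mu(x,x')=\sum_{k\in K}\min\{x(k),x'(k)\},\tag{1}$$

where $q_t=q(t,\cdot)$. We therefore also call $\alpha\in\Lambda^T$ a relaxed labeling. Let $G^*$ be the maximum of (1).

Throughout, the image is noisy in the following sense:

> The numbers $q(t,k)$ are independent and normal, with a common variance $\sigma^2>0$ and arbitrary means in $[-M,M]$.

For example, an arbitrary picture in red, green and blue, observed with Gaussian noise in each channel, has log-likelihoods of this form, up to terms independent of the label. The maximizer $\alpha^*$ of (1) is almost surely unique. We measure the distance between relaxed labelings by

$$\rho(\alpha,\alpha')=\frac1{|T|}\sum_{t\in T}\|\alpha_t-\alpha'_t\|_1\in[0,2].$$

An equivalent transformation $\varphi$ replaces the qualities by $q(t,k)-\sum_{t'\in N(t)}\varphi_{tt'}(k)$ and $g(k,k')+\varphi_{tt'}(k)+\varphi_{t't}(k')$. It preserves the quality of every relaxed labeling. The power $P(\varphi)\ge G^*$ is the sum, over pixels and neighbouring pairs, of the largest transformed qualities. Call a vertex or an edge *$\delta$-active* if its transformed quality is within $\delta$ of the largest one in its pixel or pair.

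The stop condition of [13] holds when weights $\alpha\in\Lambda^T$, $\beta\ge0$ have been found that vanish outside the $\delta$-active vertices and edges and satisfy

$$\sum_{t\in T}\sum_{t'\in N(t)}\|\Delta_{tt'}\|_2^2\le\varepsilon,\qquad \Delta_{tt'}(k)=\alpha_t(k)-\sum_{k'\in K}\beta_{tt'}(k,k').\tag{2}$$

For $\varepsilon=0$ it is proved in [13] that the quality is then at least $G^*-\delta(|T|+|\mathcal T|)$.

The output of segmentation, however, is the picture $\alpha$, and the permitted loss of quality grows with the image. Do fixed small values of $\delta$ and $\varepsilon/|T|$ make $\rho(\alpha,\alpha^*)$ small on images of all sizes? Sections 2 and 3 give the answer and Sections 4–6 develop the argument. All proofs are in the Appendix.

Constants, including those in $O(\cdot)$, depend only on $d,|K|,C,\sigma,M$.

## 2 Closeness of nearly optimal labelings to the optimal one

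**Theorem 1.** *Let $|K|\ge3$. There are constants $A,c>0$ such that the following holds for all $n$ and all $\eta>0$. If a relaxed labeling $\alpha$, which may depend on $q$ in any measurable way, satisfies $\mathbb E[G^*-G(\alpha)]\le\eta|T|$, then*

$$\mathbb E\,\rho(\alpha,\alpha^*)\le\omega(\eta):=A\exp\Big(-c\,\big(\max\{\ln(1/\eta),0\}\big)^{1/(d+1)}\Big).$$

In particular, $\alpha$ may be the labeling farthest from $\alpha^*$ among all that lose at most $\eta|T|$. Aldous [2] introduced this kind of property for the random assignment problem and called it asymptotic essential uniqueness.

The isolation argument of smoothed analysis [5] gives a bound $O(\sqrt{\eta|T|})$, which is informative only when the *total* loss is small. Results independent of the size are known for weak interactions [8]. For the Potts relaxation, recovery guarantees are known for instances close to a stable instance [11]. Theorem 1 requires neither weak interactions nor stability.

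The closest results concern random fields. Aizenman and Wehr [1] proved that in the plane the boundary cannot change the spatial *averages* of labels. Dario, Harel and Peled [6] gave the rate $(\ln\ln n)^{-1/4}$ and conjectured that it cannot change most individual labels either. In dimensions $d\ge3$ the boundary does matter for strict (integer) labelings under weak noise, both with two labels [9] and with more [7]. Uniqueness in all dimensions is known for limiting ground states of the monomer-dimer model [10], through the path structure of matchings. Theorem 1 compares labelings pixel by pixel, and it covers the regime $d\ge3$ in which the strict Potts problem has long-range order.

## 3 Guarantees of the stop condition

**Theorem 2.** *Let $|K|\ge3$, $0<\delta\le1$ and $\varepsilon\ge0$. Let $\varphi,\alpha,\beta$ be obtained from $q$ by any method and satisfy the stop condition. Then*

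$$\mathbb E\,\rho(\alpha,\alpha^*)\le\omega\Big(O\big(\delta+\sqrt{\varepsilon/|T|}\big)\Big).$$

*The same quantity bounds the expected fraction of pixels at which $\alpha^*_t$ is a corner $e_k$ but the label of largest weight in $\alpha_t$ is not $k$.*

So the tolerances per pixel can be chosen once for all image sizes. Theorem 1 also shows that the optimal relaxed labeling is determined locally.

**Theorem 3.** *Let $|K|\ge3$.*

*(a) Cut $T$ into cubes of side $r$, truncated at the border, and let $\alpha$ consist of the optimal relaxed labelings of the separate cubes. Then $\mathbb E\,\rho(\alpha,\alpha^*)\le\omega(dC/r)$.*

*(b) Give the pixels of $\mathbb Z^d\setminus T$ arbitrary weights, possibly depending on $q$, and let $\alpha$ maximize (1) together with the terms of the pairs leaving $T$. Then $\mathbb E\,\rho(\alpha,\alpha^*)\le\omega(2dC/n)$.*

Part (b) is a counterpart, for relaxed labelings and in expectation, of the zero-temperature form of Conjecture 2.1 in [6].

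The third label cannot be dispensed with. The next statement is a short consequence of Imbrie's theorem [9].

**Theorem 4.** *Let $|K|=2$ and $d\ge3$, let all means be zero, and let $\sigma/C$ be below a positive constant depending on $d$. For every $\delta>0$ and every $n\ge200dC/\delta$ there are $\varphi,\alpha,\beta$, depending on $q$, that satisfy the stop condition with $\varepsilon=0$ and have $\mathbb E\,\rho(\alpha,\alpha^*)\ge0.96$.*

In Sections 4–6 we assume $|K|\ge3$.

## 4 Reduction to two perturbed problems

Fix $0<\lambda\le1$ and put $\Psi(\alpha)=\sum_t\|\alpha_t\|_2^2\in[0,|T|]$. We say that a set $F\subset T$ is *frozen* if we require $\alpha_t=e_1$ for all $t\in F$. With $F$ frozen, define

$$V_j=\max_\alpha\,[G(\alpha)+j\lambda\Psi(\alpha)],\quad j\in\{-1,0,1\},\qquad Z_F=V_1+V_{-1}-2V_0 .$$

Each $V_j$ is convex in $q$, and its maximizers are its subgradients. Hence the maximizer $\alpha^j$ is unique for almost all $q$, and $\partial V_j/\partial q(t,k)=\alpha^j_t(k)$. Substituting $\alpha^0$ into the two perturbed problems, and using $G(\alpha^{\pm1})\le V_0$, gives

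$$0\le Z_F\le\lambda\big(\Psi(\alpha^1)-\Psi(\alpha^{-1})\big)\le\lambda|T|\min\{1,\;2\rho(\alpha^1,\alpha^{-1})\}.\tag{3}$$

**Lemma 1.** *(a) For every relaxed labeling $\alpha$,*

$$\sum_t\|\alpha_t-\alpha_t^*\|_2^2\le\frac4\lambda\,\big(Z_\varnothing+G^*-G(\alpha)\big).$$

*(b) There is a non-random set $F$ with $|F|\le\sqrt\lambda\,|T|$ and $\mathbb EZ_\varnothing\le\mathbb EZ_F$ such that*

$$\mathbb EZ_{F\cup B}-\mathbb EZ_F\le\sqrt\lambda\,|B|\qquad\text{for all }B\subset T.$$

It thus suffices to show that $\mathbb EZ_F$ is much smaller than $\lambda|T|$. From now on $F$ is the set of part (b), and $V_j,\alpha^j$ refer to it.

Fix an integer $R\ge5$. The *block* with centre $o$ is $B=I\cup J$, where

$$I=\{t:\|t-o\|_1\le R\},\qquad J=\{t:\|t-o\|_1=R+1\}.$$

Call $o$ *regular* if $B\subset T\setminus F$. For a set $Q$ of pixels, let $G_Q$ be the sum of the terms of (1) that involve at least one pixel of $Q$. For regular $o$ and $j=\pm1$ put

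$$\Gamma_j(o)=\max\Big\{G_I(\gamma):\gamma=\tfrac12(\alpha^0+\alpha^j)\text{ on }J\Big\}-\tfrac12G_I(\alpha^0)-\tfrac12G_I(\alpha^j),$$

and $\Gamma(o)=\Gamma_1(o)+\Gamma_{-1}(o)$. By concavity $\Gamma_j(o)\ge0$. It is the gain from averaging the two labelings and then optimizing inside the block. Both labelings are nearly optimal, so such gains must be small on average.

**Lemma 2.** *The sum of $\Gamma(o)$ over regular centres is at most $(2R+3)^d\lambda|T|$.*

## 5 A pattern of qualities that computes a parabola

With three labels, suitable vertex qualities make a group of pixels act on one of its neighbours as an almost strictly concave function. Průša and Werner [12] showed that the relaxed Potts problem can encode linear equations. The expansion of the parabola by iterated tent maps appears in [14], and its use in linear relaxations in [4]. We need a version that fits into a block and has exponentially small error.

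Put $m=\lfloor(R-3)/2\rfloor$.

**Lemma 3.** *There are a number $0<\kappa\le2^{-m}$ with $1/\kappa=e^{O(R)}$ and a function $f:[0,1]\to[0,\frac14]$ with*

$$z(1-z)-4^{-m-1}\le f(z)\le z(1-z)$$

*that have the following property. For each pixel $s$ with $\|s-o\|_1=R$ there are a set $Q$ of pixels within distance $R-1$ of $o$, vertex qualities of size $O(1)$ on $Q$, and a vector $\ell\in\mathbb R^K$ of size $O(1)$. If $\alpha_s=p\in\Lambda$ and $I\setminus(Q\cup\{s\})$ is frozen, the maximum of $G_Q$ over the weights on $Q$ equals*

$$\ell\cdot p+\kappa f(p(1)).$$

Gaussian noise reproduces this pattern, to sufficient accuracy, with probability at least $e^{-O(R^{d+1})}$. Wherever it occurs, a disagreement between $\alpha^0_s(1)$ and $\alpha^j_s(1)$ above the error of the parabola produces a gain $\Gamma_j(o)$. By Lemma 2, the labelings therefore nearly agree next to such patterns.

## 6 Freezing a block

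It remains to pass from these rare blocks to typical ones. As in [1], we study a difference of two optimal values, here $V_j-V_0$, as a function of the qualities in one block.

The argument has two parts. By duality, replacing the inside of a block by a suitable linear function on $J$ cannot decrease this difference, up to a small error. The pattern of Lemma 3 then shows that the linear function can be shifted, almost without changing the difference, until it freezes $J$. This gives a one-sided estimate.

**Lemma 4.** *Let $R$ exceed a suitable constant and let $o$ be regular. There are random variables $D_1^*,D_{-1}^*$, depending only on the qualities outside $B$, such that $D_1^*+D_{-1}^*=Z_{F\cup B}$ and, for $j=\pm1$,*

$$\mathbb E\,(V_j-V_0-D_j^*)_+\le O\big(R^d2^{-m}+R^{2d}\lambda\big)+e^{O(R^{d+1})}\sqrt{\mathbb E\,\Gamma(o)} .$$

Lemma 1(b) supplies the other side. So $V_j-V_0$ hardly depends on the qualities in a typical block, and its gradient $\alpha^j-\alpha^0$ is small there.

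**Lemma 5.** *There are constants $A_1,c_1,R_0>0$ such that for $R\ge R_0$, $\lambda=\exp(-A_1R^{d+1})$ and $n\ge e^R$,*

$$\mathbb EZ_\varnothing\le e^{-c_1R}\lambda|T|.$$

Theorem 1 follows from Lemmas 1(a) and 5, together with the isolation argument for small $n$.

## 7 Concluding remarks

For the Potts model with Gaussian noise and at least three labels, the stop condition of [13] controls the picture as well as its quality, uniformly in the image size. With two labels in dimension three or more it need not. The ability to encode linear programs, which makes the relaxation with three labels hard to solve exactly [12], is what makes its solution stable here.

The results have the following limits.

1. The constants come from very rare events. They do not give usable tolerances for images of ordinary size. We do not know whether $\omega(\eta)$ can be replaced by a power of $\eta$.
2. The proof uses noise with a density that is positive everywhere. The discrete noise of the experiments in [13] is not covered, and neither is the case of two labels in the plane.
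3. Theorems 1–3 measure the distance to the optimal *relaxed* labeling, which may be fractional. They do not settle the conjecture of [6] for strict labelings.

## A Appendix

Two elementary facts are used repeatedly.

*Shifting.* If $z$ is normal with variance $\sigma^2$ and $v$ takes values in $[0,1]$, then the total variation bound for two normal laws gives

$$|\mathbb Ev(z+h)-\mathbb Ev(z)|\le\frac{|h|}{2\sigma}.\tag{4}$$

*Forcing.* Suppose the quality of a label $k$ at a pixel exceeds that of all other labels by more than $2dC+2$. Then moving all the weight of this pixel to $k$ strictly improves $G+j\lambda\Psi$, whatever the other weights are. Indeed, moving a mass $a$ loses at most $2dCa$ in the pair terms and at most $2a$ in $j\lambda\Psi$. We put $H=2dC+5$.

**Proof (Lemma 1).** (a) Take $F=\varnothing$ and $\bar\alpha=\frac12(\alpha+\alpha^*)$. Then

$$V_1\ge\tfrac12\big(G(\alpha)+G^*\big)+\tfrac\lambda2\big(\Psi(\alpha)+\Psi(\alpha^*)\big),$$

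$$V_{-1}\ge G(\bar\alpha)-\lambda\Psi(\bar\alpha)\ge\tfrac12\big(G(\alpha)+G^*\big)-\lambda\Psi(\bar\alpha).$$

Adding gives $Z_\varnothing\ge G(\alpha)-G^*+\frac\lambda4\sum_t\|\alpha_t-\alpha^*_t\|_2^2$.

(b) Choose $F$ maximizing $\mathbb EZ_F-\sqrt\lambda\,|F|$. Comparison with $\varnothing$, together with (3), gives the first two claims. Comparison with $F\cup B$ gives the third. ∎

**Proof (Lemma 2).** Split the regular centres into $(2R+3)^d$ classes by their coordinates modulo $2R+3$. Blocks of one class are disjoint. Fix a class and $j=\pm1$. Start from $\frac12(\alpha^0+\alpha^j)$ and optimize inside the sets $I$ of all blocks of the class. The set $F$ stays frozen. The sums $G_I$ have no common terms, and all remaining terms are concave. Therefore

$$V_0\ge\tfrac12G(\alpha^0)+\tfrac12G(\alpha^j)+\sum_o\Gamma_j(o).$$

Since $G(\alpha^j)\ge V_0-\lambda|T|$, the last sum is at most $\lambda|T|/2$. Add over the classes and both signs. ∎

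**Proof (Lemma 3).** *The pixels.* Put the origin at $o$ and reflect the axes so that all coordinates of $s$ are non-positive. The set $Q$ contains a shortest path from $s$ to $o$, with $s$ removed. We call this path the wire.

The other pixels of $Q$ lie in the plane of the first two axes. They are $t_i=(i+1,i)$ for $0\le i\le m$ and, for $1\le i\le m$,

$$v_i=\begin{cases}(i+1,i-1),&i\text{ odd},\\(i,i),&i\text{ even},\end{cases}$$

$$r_i=v_i\pm(1,0),\qquad r_i'=v_i\pm(1,-1),\qquad r_i''=v_i\pm(0,-1),$$

with the plus sign for odd $i$ and the minus sign for even $i$. They lie within distance $2m+2\le R-1$ of $o$. The neighbouring pairs in $Q\cup\{s\}$ are exactly those of the path $s,\dots,o,t_0,v_1,t_1,\dots,v_m,t_m$ and of the squares $v_ir_ir_i'r_i''$.

*A linear system.* We give each pixel of $Q$ a list of permitted labels and require zero weight outside the list. For each neighbouring pair in $Q\cup\{s\}$ and each label, we also require one of the relations $\le,=,\ge$ between the two weights.

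The wire and $t_0$ have the list $\{1,2\}$, with equalities between consecutive pixels. Between $s$ and its neighbour in the wire we require $=$ for label 1, $\le$ for label 2 and $\ge$ for the other labels. For any $p\in\Lambda$, these conditions say precisely that the wire and $t_0$ carry the weights $z_0,1-z_0$, where $z_0=p(1)$.

At stage $i$ let $(b,b')=(2,3)$ for odd $i$ and $(b,b')=(3,2)$ for even $i$. The list of $v_i$ is $\{1,b,b'\}$, that of $r_i,r_i',t_i$ is $\{1,b'\}$, and that of $r_i''$ is $\{b,b'\}$. Thus $t_{i-1}$ has the list $\{1,b\}$. The relations are given in the table, with equality for all further labels.

| pair | label 1 | label $b$ | label $b'$ |
|---|---|---|---|
| $t_{i-1},\,v_i$ | ≥ | ≥ | ≤ |
| $v_i,\,r_i$ | = | ≥ | ≤ |
| $r_i,\,r_i'$ | = | = | = |
| $r_i',\,r_i''$ | ≥ | ≤ | = |
| $r_i'',\,v_i$ | ≤ | = | ≥ |
| $v_i,\,t_i$ | ≤ | ≥ | = |

Write weights in the order $1,b,b'$, and let $a$ be the weight of label 1 at $v_i$. The lists and the equalities force

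$$r_i,\ r_i':(a,0,1-a),\qquad r_i'':(0,a,1-a),\qquad v_i:(a,a,1-2a),\qquad t_i:(2a,0,1-2a).$$

The inequalities in the last five rows then hold automatically. Let $z_i$ be the weight of label 1 at $t_i$. The first row says $a\le z_{i-1}$ and $a\le1-z_{i-1}$. Hence the solutions correspond exactly to the sequences with

$$0\le z_i\le2\min\{z_{i-1},1-z_{i-1}\}.\tag{5}$$

Let $f(z_0)$ be the maximum of $L=\sum_{i=1}^m4^{-i}z_i$ subject to (5). Put $\pi(z)=z(1-z)$. The function $z+\pi(z)$ increases on $[0,1]$, so (5) gives

$$\tfrac14\big(z_i+\pi(z_i)\big)\le\pi(z_{i-1}),$$

with equality when $z_i$ takes its largest value. Telescoping yields $L+4^{-m}\pi(z_m)\le\pi(z_0)$, and equality is attainable. Since $0\le\pi\le\frac14$, the bounds on $f$ follow.

*The qualities.* A pair term of (1) is a sum of expressions $C\min\{x,x'\}$, one for each label. Subtracting $Cx$, $Cx'$ or $\frac C2(x+x')$ turns such an expression into

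$$-C(x-x')_+,\qquad -C(x'-x)_+,\qquad\text{or}\qquad-\tfrac C2|x-x'|.$$

These are penalties for violating $\le$, $\ge$ and $=$, respectively.

Start from zero qualities on $Q$ and make these subtractions through the vertex qualities. The parts that would have to be subtracted at $s$ are not subtracted, and they form $\ell\cdot p$. Subtract $C$ from the quality of each label outside a list. Subtract $C$ from the quality of label 1 once for each frozen neighbour, which cancels the term of that pair. Finally add $\kappa4^{-i}$ to $q(t_i,1)$ for $1\le i\le m$. Then

$$G_Q=\ell\cdot p+\kappa L-\Pi,$$

where $\Pi$ vanishes on the solutions of the system and is at least $C/2$ times the total violation of its conditions.

For fixed $p$, maximizing $L$ over the system and the simplex constraints is a feasible linear program with $O(R)$ variables. Its matrix has entries $0,\pm1$, with at most $|K|$ non-zero entries in a row, and its objective coefficients lie in $[0,1]$. By Cramer's rule and Hadamard's inequality, a basic optimal dual solution has entries of size at most $e^{O(R)}$, uniformly in $p$. Consequently all weights in $\Lambda^Q$ satisfy

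$$L\le f(p(1))+e^{O(R)}\Pi .$$

Take $\kappa=e^{-A_0R}$ with a sufficiently large constant $A_0\ge1$. Then the maximum of $\kappa L-\Pi$ is $\kappa f(p(1))$. ∎

**Proof (Lemma 4).** Fix the qualities outside $B$, and denote those in $B$ by $w$. Write $D_j(w)=V_j-V_0$. Let $\bar\Gamma$ be the expectation of $\Gamma(o)$ over $w$.

*Step 1: the outside and the inside.* Take the terms of $G+j\lambda\Psi$ that involve no pixel of $I$, and omit the terms $q_t\cdot\alpha_t$ with $t\in J$. For $x\in\Lambda^J$, let $W_j(x)$ be the maximum of their sum, given that $\alpha=x$ on $J$ and $F$ is frozen. The functions $W_j$ are continuous and do not depend on $w$, and $W_0$ is concave. Put

$$U_w(x)=\sum_{t\in J}w_t\cdot x_t+\max\{G_I(\alpha):\alpha=x\text{ on }J\}.$$

For a continuous function $u$ on $\Lambda^J$ define

$$\Phi_j(u)=\max_x(W_j+u)-\max_x(W_0+u).$$

Adding a constant to $u$ does not change $\Phi_j(u)$, and $|\Phi_j(u)-\Phi_j(u')|\le2\max|u-u'|$. Only the terms of $j\lambda\Psi$ on $I$ have been left out, so

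$$|D_j(w)-\Phi_j(U_w)|\le\lambda|B|.\tag{6}$$

Let $x^*$ be the point with $x^*_t=e_1$ for all $t\in J$, and put $D_j^*=W_j(x^*)-W_0(x^*)$. When $B$ is frozen, the terms not included in $W_j$ cancel in $V_1+V_{-1}-2V_0$. Hence $D_1^*+D_{-1}^*=Z_{F\cup B}$.

The value $\Phi_j(u)$ lies between the minimum and the maximum of $W_j-W_0$, and each of these two functions varies by $O(|J|)$. Therefore

$$|D_j(w)-D_j^*|=O(|B|)\qquad\text{for all }w.\tag{7}$$

Below, an array $y\in\mathbb R^{J\times K}$ also denotes the linear function $y\cdot x$.

*Step 2: a linear function dominates.* The formula for $U_w$ defines a finite concave function on all of $\mathbb R^{J\times K}$. The coordinates of its supergradients differ from the corresponding coordinates of $w$ by at most $2dC$.

Let $x^0$ maximize $W_0+U_w$ on $\Lambda^J$. Both functions are concave, so there is a supergradient $y$ of $U_w$ at $x^0$ such that $x^0$ also maximizes $W_0+y$. Up to an additive constant, $y\ge U_w$ everywhere, with equality at $x^0$. Replacing $U_w$ by this majorant leaves the second maximum in $\Phi_j$ unchanged and does not decrease the first. Hence

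$$\Phi_j(U_w)\le\Phi_j(y),\qquad \|y\|_\infty\le\max_{t\in J}\|w_t\|_\infty+2dC.\tag{8}$$

*Step 3: shifting the linear function.* For a pixel $s$ with $\|s-o\|_1=R$, let $y^{s,k}$ be the linear function $C\sum_{t\in J\cap N(s)}x_t(k)$. We claim that if $\|y\|_\infty=O(R)$ and $b\ne1$, then

$$|\Phi_j(y+y^{s,1})-\Phi_j(y+y^{s,b})|\le\theta:=O\big(2^{-m}+\lambda|B|\big)+e^{O(R^{d+1})}\sqrt{\bar\Gamma}.\tag{9}$$

For $z\in[0,2H]$ define qualities $w(z)$ on $B$ as follows.

- On $Q$, use the qualities of Lemma 3.
- On $I'=I\setminus(Q\cup\{s\})$, use $He_1$.
- At $s$, use $He_b+ze_1-\ell-C\,|N(s)\cap I'|\,e_1$.
- At $t\in J$, use $y_t-C\,|N(t)\cap I'|\,e_1$.

Label 1 is forced on $I'$, and the subtracted terms cancel the pairs joining $I'$ to $s$ and to $J$. By Lemma 3, up to an additive constant and an error of at most $\kappa$,

$$U_{w(z)}(x)=y\cdot x+\max_{p\in\Lambda}\Big[Hp(b)+zp(1)+C\sum_{t\in J\cap N(s)}\mu(p,x_t)\Big].$$

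The maximum is attained at $p=e_b$ when $z=0$, and at $p=e_1$ when $z=2H$. Up to constants, the right side is then $y+y^{s,b}$ and $y+y^{s,1}$, respectively. In view of (6), it remains to bound $|D_j(w(2H))-D_j(w(0))|$.

Put $\tau=\kappa4^{-m}/|B|$, and consider qualities $w'$ with $\|w'-w(z)\|_\infty\le\tau$. Label 1 is still forced on $I'$, in both $\alpha^0$ and $\alpha^j$. Write $a_0=\alpha^0_s(1)$ and $a_j=\alpha^j_s(1)$.

In the definition of $\Gamma_j(o)$, let $\gamma$ be the average of the two labelings outside $Q$, and let it attain the maximum of Lemma 3 on $Q$. The perturbation changes $G_Q$ by at most $\tau|B|$, and the other terms of $G_I$ are concave. Hence

$$\Gamma_j(o)\ge\kappa\Big[f\Big(\frac{a_0+a_j}2\Big)-\frac{f(a_0)+f(a_j)}2\Big]-2\tau|B|\ge\frac\kappa4\Big[(a_j-a_0)^2-9\cdot4^{-m}\Big].$$

Thus, for almost every such $w'$,

$$\Big|\frac{\partial D_j}{\partial w(s,1)}\Big|=|a_j-a_0|\le2\sqrt{\Gamma(o)/\kappa}+3\cdot2^{-m}.\tag{10}$$

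Let $\tilde D(z)$ be the average of $D_j$ over the cube $\|w'-w(z)\|_\infty\le\tau$. It differs from $D_j(w(z))$ by at most $2\tau|B|\le2^{1-m}$.

The cube has $O(R^d)$ coordinates and side $2\tau\ge e^{-O(R)}$. Its coordinates have size $O(1)$ on $I$, and size $O(R)$ on the $O(R^{d-1})$ pixels of $J$. So its volume, multiplied by the minimum of the Gaussian density on it, is at least $e^{-O(R^{d+1})}$. Since $\Gamma(o)\ge0$, the average of $\Gamma(o)$ over the cube is at most $e^{O(R^{d+1})}\bar\Gamma$.

Only the coordinate $(s,1)$ of $w(z)$ depends on $z$. By (10) and Jensen's inequality,

$$|\tilde D'(z)|\le e^{O(R^{d+1})}\sqrt{\bar\Gamma}+3\cdot2^{-m}.$$

Integration over $[0,2H]$ proves (9).

*Step 4: freezing $J$.* Start from any $y$ with $\|y\|_\infty\le R+2dC$. In one round, add $y^{s,1}-y^{s,b}$ for every $s$ with $\|s-o\|_1=R$ and every $b\neq1$, one after another. Every pixel of $J$ has such a neighbour $s$. So a round increases each difference $y_t(1)-y_t(b)$ by at least $C$, and it changes each coordinate by $O(1)$.

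After $O(R)$ rounds all these differences exceed $H$. Then $x^*$ maximizes both $W_0+y$ and $W_j+y$, so that $\Phi_j(y)=D_j^*$. There are $O(R^d)$ additions, and all intermediate arrays have size $O(R)$. By (9), the initial $y$ satisfies

$$|\Phi_j(y)-D_j^*|\le O(R^d)\,\theta .$$

Together with (6) and (8), this gives

$$D_j(w)-D_j^*\le O(R^d)\,\theta$$

whenever $\|w_t\|_\infty\le R$ for all $t\in J$. For large $R$, the opposite event has probability at most $2^{-m}$ by the Gaussian tail bound, and on it we use (7). Take expectations over $w$ and then over the outside qualities, using $\mathbb E\sqrt{\bar\Gamma}\le\sqrt{\mathbb E\Gamma(o)}$. ∎

**Proof (Lemma 5).** Let $o$ be regular, and put $\psi_j=V_j-V_0-D_j^*$ for $j=\pm1$. By Lemmas 4 and 1(b),

$$-\mathbb E(\psi_1+\psi_{-1})=\mathbb EZ_{F\cup B}-\mathbb EZ_F\le\sqrt\lambda\,|B|.$$

Since $|\psi|=2\psi_+-\psi$, Lemma 4 yields

$$\mathbb E|\psi_1|+\mathbb E|\psi_{-1}|\le O\big(R^d2^{-m}+R^{2d}\sqrt\lambda\big)+e^{O(R^{d+1})}\sqrt{\mathbb E\Gamma(o)}.\tag{11}$$

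Fix a label $k$, and regard all quantities as functions of $z=q(o,k)$ with the other qualities fixed. The number $D_j^*$ does not depend on $z$. The functions $V_j$ and $V_0$ are convex, with non-decreasing derivatives $a_j(z)=\alpha^j_o(k)$ and $a_0(z)=\alpha^0_o(k)$ taking values in $[0,1]$. For $h>0$, comparing derivatives with difference quotients gives

$$|a_j(z)-a_0(z)|\le\frac{|\psi_j(z+h)-\psi_j(z)|}h+\big[a_j(z+h)-a_j(z)\big]+\big[a_0(z+h)-a_0(z)\big].$$

The first term is at most 1. It is therefore at most

$$\min\{1,|\psi_j(z+h)|/h\}+\min\{1,|\psi_j(z)|/h\}.$$

Take expectations over all qualities and apply (4) three times:

$$\mathbb E|\alpha_o^j(k)-\alpha_o^0(k)|\le\frac{2\,\mathbb E|\psi_j|}h+\frac{3h}{2\sigma}.$$

Optimizing $h$ makes the right side $O(\sqrt{\mathbb E|\psi_j|})$.

Now sum over the labels, both signs and the regular centres. By (11), Lemma 2 and Jensen's inequality, the regular centres contribute to $\mathbb E\rho(\alpha^1,\alpha^{-1})$ at most

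$$O\Big(\big(R^d2^{-m}+e^{O(R^{d+1})}\sqrt\lambda\,\big)^{1/2}\Big).$$

The other pixels lie near the border or near $F$. Their fraction is at most $2d(R+1)/n+|B|\sqrt\lambda$.

None of the constants so far depends on $\lambda$. Take $\lambda=\exp(-A_1R^{d+1})$ with $A_1\ge d$ large enough, and let $n\ge e^R$. For a suitable $c_1>0$ and all large $R$ we get $\mathbb E\rho(\alpha^1,\alpha^{-1})\le\frac12e^{-c_1R}$. The claim follows from (3) and $\mathbb EZ_\varnothing\le\mathbb EZ_F$. ∎

**Proof (Theorem 1).** Since $\rho\le2$, we may assume that $\eta$ is below any prescribed constant, by increasing $A$. Put

$$R=\Big\lfloor\Big(\frac{\ln(1/\eta)}{2A_1}\Big)^{1/(d+1)}\Big\rfloor\ge R_0,\qquad\lambda=\exp(-A_1R^{d+1}),$$

so that $\eta\le\lambda^2$.

If $n\ge e^R$, then Lemmas 1(a) and 5 and the Cauchy–Schwarz inequality give

$$\mathbb E\rho(\alpha,\alpha^*)\le2\sqrt{|K|\,(e^{-c_1R}+\lambda)}.$$

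If $n<e^R$, we use the isolation argument. Fix a vertex $(t,k)$ and $h>0$. Let $a_+$ and $a_-$ be the optimal weights of this vertex after $q(t,k)$ is changed by $+h$ and $-h$. Put $X=G^*-G(\alpha)$. Comparing $\alpha$ with the optima of the two changed problems gives

$$a_--X/h\le\alpha_t(k)\le a_++X/h .$$

Also $a_-\le\alpha^*_t(k)\le a_+$, and $\mathbb E(a_+-a_-)\le h/\sigma$ by (4). Hence

$$\mathbb E|\alpha_t(k)-\alpha_t^*(k)|\le\eta|T|/h+h/\sigma .$$

Optimizing $h$ gives $\mathbb E\rho(\alpha,\alpha^*)=O(\sqrt{\eta|T|})=O(\lambda e^{dR/2})=O(e^{-R})$.

In both cases the bound is exponentially small in $R$, as claimed. ∎

**Proof (Theorem 2).** We bound the loss of quality. Put $\Delta_t=\sum_{t'\in N(t)}\|\Delta_{tt'}\|_1$. By (2), $\sum_t\Delta_t^2\le2d|K|\varepsilon$.

Adding a constant to a vector $\varphi_{tt'}$ does not change which vertices and edges are $\delta$-active. So assume $\max_k\varphi_{tt'}(k)=0$. The largest transformed quality in every pair is then non-negative.

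Replace $\varphi$ by $\tilde\varphi=\max\{\varphi,-C-2\}$. An edge affected by this change has transformed quality at most $-2$, both before and after it. It therefore has zero weight, and the maximum in its pair is unchanged. So all edges of positive weight remain $\delta$-active. Every edge is now within $O(1)$ of the maximum in its pair.

The change can only lower the transformed vertex qualities. Unaffected vertices of positive weight therefore remain $\delta$-active. If $\varphi_{tt'}(k)$ was changed, then $\alpha_t(k)=\Delta_{tt'}(k)$. So the affected vertices of $t$ have total weight at most $\Delta_t$. Every vertex of $t$ is now within $2\|q_t\|_\infty+O(1)$ of the maximum in its pixel.

Next correct $\beta_{tt'}$ as in [3]. Scale down the rows whose sums exceed the entries of $\alpha_t$, and then the columns whose sums exceed the entries of $\alpha_{t'}$. The remaining mass is at least $1-\|\Delta_{tt'}\|_1-\|\Delta_{t't}\|_1$. Add a non-negative matrix that supplies the missing row and column sums.

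The result is a relaxed labeling with vertex weights $\alpha$. Evaluating its quality in the problem transformed by $\tilde\varphi$, we obtain

$$G^*\le P(\tilde\varphi)\le G(\alpha)+\delta(|T|+|\mathcal T|)+\sum_t\Delta_t\big(2\|q_t\|_\infty+O(1)\big).$$

By the Cauchy–Schwarz inequality, $\mathbb E[G^*-G(\alpha)]=O(\delta|T|+\sqrt{\varepsilon|T|})$. Theorem 1 gives the first claim.

For the second, suppose $\alpha_t^*=e_k$ and another label has the largest weight in $\alpha_t$. Then $\alpha_t(k)\le\frac12$, so $\|\alpha_t-\alpha_t^*\|_1\ge1$. ∎

**Proof (Theorem 3).** Each pair term lies in $[0,C]$. In (a), at most $d|T|/r$ pairs are removed. In (b), $2d|T|/n$ pairs are added. The loss of quality is at most $C$ times the number of these pairs, and Theorem 1 applies. ∎

**Proof (Theorem 4).** With two labels, $G(\alpha)$ is the average over $a\in(0,1)$ of the qualities of the strict labelings that use label 1 exactly where $\alpha_t(1)>a$. So $G^*$ is attained by a strict labeling. The strict problem is the random-field Ising model with unit coupling and a centred Gaussian field of standard deviation $\sqrt2\,\sigma/C$.

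We use Imbrie's theorem [9] in the form of [7, Theorem 1.1] at zero temperature. For $d\ge3$ there is $c'>0$ with the following property. If the field has standard deviation $\varsigma\le c'$, then in any box $[-N,N]^d$ with plus boundary condition the ground state is plus at the origin with probability at least $1-e^{-c'/\varsigma^2}$. Choose $\sigma/C$ so that this probability is at least $0.99$.

For $k=1,2$, let $\gamma^k$ be the optimal strict labeling of $T$ when all outside pixels carry label $k$. Write $n_k(\alpha)=\sum_t\alpha_t(k)$. The plus ground state can only decrease when the domain is enlarged. Comparing $T$ with a larger box centred at each of its pixels, and using the symmetry of the labels, gives $\mathbb E\,n_k(\gamma^k)\ge0.99|T|$. Moreover,

$$G(\gamma^k)\ge G^*-2dC|T|/n\ge G^*-0.01\,\delta|T|.$$

Let $\alpha^{(k)}$ maximize $G+\delta n_k$. Comparison with $\gamma^k$ gives $n_k(\alpha^{(k)})\ge n_k(\gamma^k)-0.01|T|$. Hence $\mathbb E\,n_k(\alpha^{(k)})\ge0.98|T|$ and

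$$\mathbb E\rho(\alpha^{(1)},\alpha^{(2)})\ge2\,(0.98-0.02)=1.92 .$$

By linear programming duality, the problem $G+\delta n_k$ has an equivalent transformation under which $\alpha^{(k)}$, with its best edge weights, uses only maximal vertices and edges. Apply the same transformation to the original problem. These vertices and edges are then $\delta$-active, so the stop condition holds with $\varepsilon=0$.

Finally, let $\alpha$ be whichever of $\alpha^{(1)},\alpha^{(2)}$ is farther from $\alpha^*$. The triangle inequality gives $\mathbb E\rho(\alpha,\alpha^*)\ge0.96$. ∎
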